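# Optimal size of mean-field theories for weakly noisy FitzHugh–Nagumo ensembles: response to pulse trains

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest error attainable by *any* system of $r$ deterministic differential equations has been determined, up to constant factors, for the mean potential of $N$ globally coupled FitzHugh–Nagumo neurons. The noises are independent and of small strength $\beta$, the coupling is fixed and nonzero, and the error is the worst case over trains of rectangular pulses on a fixed time interval. The optimal error is the $(r+1)$th largest of the numbers $\beta^{2(|\lambda|-1)}N^{1-\ell(\lambda)}$, where $\lambda$ runs over bipartite partitions of degree $|\lambda|$ with $\ell(\lambda)\le N$ parts. The constants depend on $r$ but not on $\beta$ or $N$.

For fixed $N\ge n$, an error $O(\beta^{2n})$ therefore takes exactly $2,8,22,55,125,\dots$ equations for $n=1,2,3,4,5,\dots$. In particular, the eight equations of Hasegawa's dynamical mean-field theory are optimal.

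The method also gives exact counts for other fixed networks. An error $O(\beta^4)$ takes $2M(M+3)$ equations, rather than $8M$, for a feed-forward chain of $M$ internally coupled sub-clusters of two or more neurons. It takes $3s+2$ equations for a uniformly stimulated network whose coupling matrix is symmetric, with constant row sums and $s$ distinct eigenvalues.

## I. INTRODUCTION

Neurons are noisy, and they act in groups. The response of $N$ two-variable neurons to a stimulus is described by a probability density in $2N$ dimensions, which is out of computational reach even for moderate $N$. A mean-field theory trades this density for a few deterministic differential equations (DEs). For the FitzHugh–Nagumo (FN) model the limit $N\to\infty$ is rigorously understood [1]. That limit, however, is a partial differential equation, and it omits the correlations of a finite ensemble.

Rodriguez and Tuckwell (RT) [2] followed all means and covariances, which takes $N(2N+3)$ DEs. Hasegawa [3] reduced this number to eight for global coupling. His dynamical mean-field (DMF) theory keeps two means, three second moments of local variables and three of global variables. He proposed $8M$ DEs for $M$ sub-clusters, and returned to the RT equations for spatially dependent couplings.

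DMF theory was later extended to Hodgkin–Huxley neurons, delays and multiplicative noises [4]. Other work has developed fluctuation expansions [5], higher cumulant truncations [6] and improved second-order closures [7] (for a review see Ref. [8]). The smallness of high cumulants has been studied for weak noises [9] and for large $N$ [10], and the resulting accuracy of closures has been worked out in chemical kinetics [11]. These studies assess particular schemes. They leave open whether other variables, not necessarily moments, could do as well with fewer equations. We know of no previous matching lower bound for a neuron ensemble.

The aim of this paper is to supply such bounds. We consider weak noises, a fixed time interval and the worst case over input pulse trains. For the ensemble of Ref. [3] we find the best order of error for every number of equations, uniformly in $N$. We also obtain the exact number of equations at every order for a class of networks of sub-clusters, and at the order of DMF theory for every uniformly stimulated network with symmetric couplings.

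Our tools have several sources. That a reachable and observable system is minimal is the central principle of nonlinear realization theory [12], and Lie algebras have been used to exclude exact finite-dimensional filters [13]. We use the accessibility argument of Ref. [14]. The Borsuk–Ulam theorem enters as it does in the theory of nonlinear widths [15]. Polynomial vector fields are generated by brackets in Ref. [16], and the duality argument for sigmoid functions follows Ref. [17]. The main new step is to show that one on–off current moves all symmetry-allowed cumulants independently, each on its own scale, and that each can later be detected in the mean potential.

Section II treats a single ensemble. Section III deals with sub-clusters and with symmetric couplings. Conclusions and limitations are given in Sec. IV, and the longer derivations are in the Appendixes.

## II. NEURON ENSEMBLES

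### A. Model and optimal error

We consider $N$ neurons obeying

$$
\dot x_i=F(x_i)-cy_i+\sum_l W_{il}G(x_l)+\chi_iI(t)+\xi_i(t),\qquad 
\dot y_i=bx_i-dy_i+e, \tag{1}
$$

for $0\le t\le T$, with $x_i(0)=y_i(0)=0$. Here $F(x)=kx(x-a)(1-x)$ and $G(x)=1/\{1+\exp[-(x-\theta)/\alpha]\}$. The Gaussian white noises have zero mean and $\langle\xi_i(t)\xi_l(t')\rangle=\beta^2\delta_{il}\delta(t-t')$. We assume only that $k,\alpha,T>0$ and $bc\ne0$. The ensemble of Ref. [3] is

$$
W_{il}=\frac wN(1-\delta_{il}),\qquad \chi_i=1. \tag{2}
$$

A *train* is an input $I(t)$ that switches finitely often between $0$ and a fixed height $A\neq0$. The quantity to be predicted is $\mu_1(t)=\langle X(t)\rangle$, where $X=N^{-1}\sum_ix_i$.

A *theory with $r$ equations* is a system

$$
\dot\zeta=\Psi(t,\zeta,I(t)),\qquad \zeta(0)=\zeta_0\in\mathbb R^r,\qquad \hat\mu(t)=\Omega(t,\zeta(t)). \tag{3}
$$

We require that $\Psi$ be continuous and locally Lipschitz in $\zeta$, and that the solution exist on $[0,T]$ for every train. The read-out $\Omega$ is arbitrary. All of $\Psi$, $\Omega$ and $\zeta_0$ may depend in any way on $\beta$, $N$ and the other model parameters. The optimal error is

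$$
E_r=\inf_{\rm theories}\ \sup_{\rm trains}\ \sup_{t\le T}|\hat\mu(t)-\mu_1(t)|. \tag{4}
$$

A *bipartite partition* $\lambda$ is a nonempty finite multiset of nonconstant monomials in two letters $p,q$. Let $\ell(\lambda)$ be the number of its parts and $|\lambda|$ its total degree. It labels a joint cumulant of $\ell(\lambda)$ distinct neurons. For example, $\{p^2\}$ labels the variance of $x_1$, and $\{p,q\}$ the covariance of $x_1$ and $y_2$. We assign the weights

$$
\omega_\lambda=\beta^{2(|\lambda|-1)}N^{1-\ell(\lambda)}\qquad[\ell(\lambda)\le N], \tag{5}
$$

and list them with multiplicity as $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$.

**Theorem 1.** *Consider the ensemble (2) with $w\ne0$. For every $r\ge0$ there are $c_1,c_2,\beta_0>0$, independent of $N$, such that*

$$
c_1\,\omega_{(r+1)}\le E_r\le c_2\,\omega_{(r+1)}\qquad\text{for all } N\ge1,\ \ 0<\beta\le\beta_0. \tag{6}
$$

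We abbreviate such two-sided bounds by $\asymp$.

### B. Truncated cumulant equations

Put $\epsilon=\beta^2$ and $z=(x,y)\in\mathbb R^{2N}$, and let $f(z)$ be the drift in Eq. (1), input included. With $\pi=(p,q)\in\mathbb R^{2N}$, the cumulants are generated by the formal series $\ln\langle \exp(\pi\cdot z)\rangle$. We approximate it by the polynomial $C(t,\pi)$ of degree at most $n$ that starts from zero and solves

$$
\partial_tC=\Big\lfloor\sum_i\Big\{p_i\Big(\mathcal T_iF-c\,\partial_{q_i}C+\sum_lW_{il}\mathcal T_lG+\chi_iI\Big)
+q_i\big(b\,\partial_{p_i}C-d\,\partial_{q_i}C+e\big)+\frac\epsilon2p_i^2\Big\}\Big\rfloor_n . \tag{7}
$$

Here $\lfloor\cdot\rfloor_n$ keeps the terms of degree at most $n$ in $\pi$, and

$$
\mathcal T_i\phi=\sum_{s=0}^{2n}\frac{\phi^{(s)}(\bar x_i)}{s!}\,
B_s\big(\partial_{p_i}C-\bar x_i,\ \partial_{p_i}^2C,\dots,\partial_{p_i}^sC\big),\qquad \bar x_i=\partial_{p_i}C|_{\pi=0}. \tag{8}
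$$

The $B_s$ are the complete Bell polynomials, which express moments through cumulants.

**Lemma 1.** *The true cumulants of order $j\ge2$ are $O(\epsilon^{j-1})$. For small $\beta$, Eq. (7) has a solution on $[0,T]$, and it gives every cumulant of order at most $n$ with error $O(\epsilon^n)$. These statements are uniform in the train, and in the network as long as $\max_i(|\chi_i|+\sum_l|W_{il}|)$ is bounded.*

The proof is given in Appendix A.

We next scale the cumulants by setting $K(\pi)=\epsilon C(\pi/\epsilon)$. In Eqs. (7) and (8), an $s$th derivative of $C$ becomes $\epsilon^{s-1}$ times that of $K$, and the noise term becomes $p_i^2/2$. The equation for $K$ is thus polynomial in $\epsilon$. At $\epsilon=0$ it is a truncated Hamilton–Jacobi equation (compare Ref. [9]),

$$
\partial_tK=\big\lfloor (H_0+IH_1)(\nabla_\pi K,\pi)\big\rfloor_n, \tag{9}
$$

with

$$
\begin{aligned}
H_0(z,\pi)&=\sum_ih_0(x_i,y_i,p_i,q_i)+H_c,\qquad H_c=\sum_{i,l}p_iW_{il}G(x_l),\qquad H_1=\chi\cdot p,\\
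h_0&=p\,(F(x)-cy)+q\,(bx-dy+e)+p^2/2 .
\end{aligned} \tag{10}
$$

The linear part of $K$ follows the noise-free network. Each higher part obeys a linear equation driven by the lower ones. Solutions of Eq. (9) therefore exist on $[0,T]$ and are bounded uniformly in the train.

For the ensemble (2), Eqs. (7) and (9) preserve the space $\mathcal S_n$ of polynomials that have degree at most $n$, have no constant term, and are invariant under permutations of neurons. Define

$$
P_\lambda(\pi)=\prod_{g\in\lambda}\ \sum_i g(p_i,q_i). \tag{11}
$$

If the multiple sum is restricted to distinct neurons, we obtain a basis of $\mathcal S_n$ indexed by $|\lambda|\le n$, $\ell(\lambda)\le N$. The unrestricted sum differs from the restricted one by restricted sums with fewer parts. Hence the $P_\lambda$ with $|\lambda|\le n$ span $\mathcal S_n$, and they form a basis when $N\ge n$. We put $D_n=\dim\mathcal S_n$, with $D_0=0$.

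### C. A criterion for optimality

Let $\delta=\epsilon$ for a fixed network, or $\delta=(\epsilon,1/N)$ for large ensembles. A *reference system of order $n$* is a set of DEs for $u\in\mathbb R^D$, driven by $I$ and starting from $u=0$, with a fixed linear output that equals $\mu_1(t)+O(\epsilon^n)$ uniformly. Each coordinate $u_\lambda$ carries a weight $\omega_\lambda$ that is a monomial in $\delta$, possibly 1. Put $v_\lambda=u_\lambda/\omega_\lambda$. We need three conditions.

**(S) Smoothness.** The right-hand sides of the DEs for $u$, and of those for $v$, are jointly smooth in the state and in $\delta$, up to $\delta=0$. At $\delta=0$, $v(t)$ is bounded uniformly in the train.

**(R) Reachability.** At $\delta=0$, the map from the durations of the constant pieces of $I$ to $v(T/2)$ has rank $D$ at some train. We call its value there $v_*$. We obtain $u_*$ from $v_*$ by setting to zero all coordinates whose weight is not 1.

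**(O) Observability.** At $\delta=0$ there are $D$ test trains, of lengths at most $T/2$, such that the map $Y$ from the starting value of $u$ to the $D$ final outputs is defined near $u_*$ and has an invertible Jacobian there.

**Lemma 2.** *Assume (S), (R) and (O), and order the weights decreasingly. If $r<D$ and $\omega_{(r+1)}\ge\epsilon^{n-1}$, then $E_r\asymp\omega_{(r+1)}$ for small $\delta$.*

*Proof of the upper bound.* By (S) and Gronwall's inequality, $v(t)$ converges to its $\delta=0$ value uniformly in the train. Hence $u_\lambda=O(\omega_\lambda)$. If $\omega_{(r+1)}=1$, take $\hat\mu=0$. Otherwise keep the DEs for the $r$ coordinates of largest weight, and replace the other coordinates by zero. The retained part of the reference solution satisfies these $r$ DEs with a residual $O(\omega_{(r+1)})$, which tends to zero with $\delta$. Gronwall's inequality gives existence on $[0,T]$ and an error $O(\omega_{(r+1)}+\epsilon^n)$.

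*Proof of the lower bound.* By (S) and (O) there are $\rho,\kappa>0$ such that, for small $\delta$,

$$
|Y(u)-Y(u')|\ge\kappa|u-u'|\qquad\text{whenever } |u-u_*|,\ |u'-u_*|\le2\rho. \tag{12}
$$

Decrease $\rho$ if necessary. By (R) and the inverse function theorem, there are trains $I_\Delta$ on $[0,T/2]$, with durations continuous in $\Delta\in\mathbb R^D$, $|\Delta|\le\rho$, such that $v(T/2)=v_*+\Delta$ at $\delta=0$.

Restrict $\Delta$ to the sphere $|\Delta|=\rho$ in the subspace of the $r+1$ coordinates of largest weight. For any theory (3), $\Delta\mapsto\zeta(T/2)$ is a continuous map from an $r$-sphere to $\mathbb R^r$. By the Borsuk–Ulam theorem, it takes the same value at some antipodal pair $\pm\Delta$.

The corresponding scaled reference states are $v_*\pm\Delta+o(1)$, uniformly in $\Delta$. For small $\delta$, the unscaled states $u^\pm$ thus lie within $2\rho$ of $u_*$ and satisfy $|u^+-u^-|\ge\rho\,\omega_{(r+1)}$. By Eq. (12), one of the test trains, appended to $I_{\Delta}$ and $I_{-\Delta}$, produces two true values of $\mu_1$ that differ by at least

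$$
\kappa\rho D^{-1/2}\omega_{(r+1)}-O(\epsilon^n). \tag{13}
$$

The theory makes the same prediction for both inputs, so one of its errors is at least half of this. Since $\epsilon^n\le\epsilon\,\omega_{(r+1)}$, the bound follows. No constant or smallness condition has depended on the theory. ∎

### D. Derivation of Theorem 1

First fix $N$. By Lemma 1, Eq. (7) on $\mathcal S_n$ is a reference system. We use a homogeneous basis and give the weight $\epsilon^{j-1}$ to coordinates of degree $j$. Condition (S) was checked in Sec. II B, and (R) and (O) are proved in Appendixes B and C. Lemma 2 gives $E_r\asymp\epsilon^{n-1}$ for $D_{n-1}\le r<D_n$. This is Eq. (6) with constants depending on $N$.

For large $N$, take $n=r+1$ and write $C=\sum_{|\lambda|\le n}u_\lambda P_\lambda$, with the weights (5). The partitions $\{p\},\dots,\{p^n\}$ show that $\omega_{(r+1)}\ge\epsilon^{n-1}$. In particular, the $r+1$ largest weights all have degree at most $n$. Appendix D verifies (S), (R) and (O) for $\delta=(\epsilon,1/N)$. Lemma 2 then gives Eq. (6) uniformly for $N\ge N_0$, and the finitely many smaller $N$ have already been treated. ∎

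### E. Resulting numbers of equations

For $n=2$, the variables of Eq. (7) are equivalent to those of DMF theory. Equations (20)–(27) of Ref. [3] differ from Eq. (7) only by terms at least quadratic in the second moments. By Lemma 1 and Gronwall's inequality, their error is $O(\beta^4)$ uniformly in $N$. Theorem 1 gives, for all $N\ge2$,

$$
E_5\asymp E_7\asymp\frac{\beta^2}N+\beta^4,\qquad E_8\asymp\beta^4,\qquad E_{12}\asymp\frac{\beta^4}N+\beta^6. \tag{14}
$$

Thus no eight equations improve on the order of DMF theory. All eight are needed for that accuracy when $N\beta^2\to0$, whereas five suffice when $N\ge\beta^{-2}$. For $3\le N\le1/\beta$, the first orders are as follows.

| $r$ | 0–1 | 2–4 | 5–7 | 8–11 | 12–17 | 18–21 | 22–26 |
|---|---|---|---|---|---|---|---|
| order of $E_r$ | $1$ | $\beta^2$ | $\beta^2/N$ | $\beta^4$ | $\beta^4/N$ | $\beta^4/N^2$ | $\beta^6$ |

For fixed $N$, the least number of equations with error $O(\beta^{2n})$ is $D_n$. There are $j+1$ monomials of degree $j$. For $N\ge n$, therefore, $D_n$ is the sum of the coefficients of $t,\dots,t^n$ in $\prod_{j\ge1}(1-t^j)^{-(j+1)}$:

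$$
D_n=2,\ 8,\ 22,\ 55,\ 125,\ 274,\dots \tag{15}
$$

This product lies coefficientwise between the generating function of plane partitions and its square. The number of plane partitions of $n$ has logarithm of order $n^{2/3}$ [18], so $\ln D_n\asymp n^{2/3}$.

For $N\ge\beta^{-2n}$, only partitions with one part matter at this accuracy, and the least number falls to $n(n+3)/2$. The superpolynomial growth in Eq. (15) is thus due to finite size.

## III. LARGE CLUSTERS WITH STRUCTURED COUPLINGS

### A. Multiple sub-clusters

In this section the network is fixed, and constants may depend on it. Divide the neurons into $M$ sub-clusters of sizes $N_m\ge1$. Let $\mathcal V$ be the smallest subspace of $\mathbb R^N$ that contains $\chi$ and is closed under multiplication by $W$ and under entrywise cubing. We make the following assumptions.

**(H1)** $\mathcal V$ is the space of all vectors that are constant on each sub-cluster.

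**(H2)** $W_{il}=w_{mm'}/N_{m'}+\sigma_m\delta_{il}$ for $i\in m$ and $l\in m'$.

**(H3)** There are sub-clusters $m_-$ and $m_+$, possibly equal, with $w_{m_-m_-}\ne0$ and $w_{m_+m_+}\ne0$. Directed paths of nonzero couplings lead from $m_-$ to every other sub-cluster, and to $m_+$ from every other sub-cluster.

Assumption (H1) says that the input distinguishes the sub-clusters. The numbers $\sigma_m$ are arbitrary, so self-couplings may be included or excluded. For a sub-cluster of one neuron, $w_{mm}\ne0$ can always be arranged by changing $\sigma_m$. The ensemble (2) is the case $M=1$, $\sigma_1=-w/N$.

We now define $\mathcal S_n$ and $D_n$ using permutations within each sub-cluster. As before, $\mathcal S_n$ is spanned by products of sums over single sub-clusters.

**Theorem 2.** *Under (H1)–(H3), $E_r\asymp\beta^{2n}$ as $\beta\to0$ whenever $D_n\le r<D_{n+1}$. In particular, an error $O(\beta^{2n})$ takes exactly $D_n$ equations.*

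*Proof.* Apply Lemma 2 to Eq. (7) on $\mathcal S_{n+1}$, with weight $\epsilon^{j-1}$ in degree $j$. Section II B gives (S), and Appendixes B and C give (R) and (O). ∎

**Feed-forward chain.** In the chain of Ref. [3], only the first sub-cluster is stimulated, $w_{mm}=w_1$, and $w_{m+1,m}=w_2$. Suppose that $w_1w_2\ne0$ and that all $N_m\ge2$. Multiplying $\chi$ repeatedly by $W$ verifies (H1), and (H3) holds with $m_-=1$, $m_+=M$. We obtain

$$
D_2=2M+3M+M(2M+1)=2M(M+3). \tag{16}
$$

The last term of the sum counts the second moments of all global variables, including the covariances between sub-clusters that are absent from the $8M$ equations.

For $M\ge2$, *every* theory with $8M$ equations therefore has a worst-case error of at least order $\beta^2$. That order is already attained by the $2M$ noise-free equations. For the ten sub-clusters of Ref. [3], an error $O(\beta^4)$ takes 260 equations instead of 80.

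**Generic couplings.** Let $\chi_i=1$, and let $W$ be strongly connected with distinct row sums. By polarization, $\mathcal V$ is closed under entrywise products. It contains $W\chi$, whose entries are distinct, so $\mathcal V=\mathbb R^N$. Theorem 2 applies with all $N_m=1$ and gives $D_n=\binom{2N+n}{n}-1$. In particular, the number $D_2=N(2N+3)$ of the RT method is optimal.

### B. Symmetric couplings

Let $\chi_i=1$, and let $W$ be any symmetric matrix. Then $\mathcal V$ contains the constants and is closed under entrywise products. Hence (H1) holds for a unique partition into $M$ cells, the coarsest equitable partition of $W$. We do not assume (H2) or (H3).

Let $\mathcal A$ be the real matrix algebra generated by $W$ and the diagonal projectors $\Pi_m$ onto the cells. Let $\mathcal A_{\rm sym}$ be its subspace of symmetric matrices. Zhang and Motter [19] used such algebras to decouple the stability equations of cluster synchronization. Here the algebra gives an exact count.

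**Theorem 3.** *For symmetric $W$ and $\chi_i=1$, put*

$$
D_W=2M+\dim\mathcal A+2\dim\mathcal A_{\rm sym}. \tag{17}
$$

*As $\beta\to0$, we have $E_r\asymp1$ for $r<2M$, $E_r\asymp\beta^2$ for $2M\le r<D_W$, and $E_r=O(\beta^4)$ for $r\ge D_W$.*

The proof is given in Appendix E.

If $W$ has constant row sums and $s$ distinct eigenvalues, then $M=1$ and $\mathcal A$ consists of the polynomials in $W$. Therefore

$$
D_W=3s+2. \tag{18}
$$

This equals 5 without coupling, 8 for global coupling, $3\log_2N+5$ for a hypercube, and $3\lfloor N/2\rfloor+5$ for a nearest-neighbor ring. It equals 11 for every connected, noncomplete strongly regular graph, even one with no automorphism other than the identity.

Since $M\ge2$ forces $D_W\ge10$, eight equations suffice in Theorem 3 precisely when $W$ has constant row sums and at most two distinct eigenvalues.

## IV. CONCLUSION AND DISCUSSION

We have compared moment theories of weakly noisy FN networks with all deterministic theories of the same size. For the worst-case error of the mean potential over trains on a fixed interval, the results are these:

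(i) For a single coupled ensemble, it is optimal in order to retain the cumulant coordinates of largest weight (5). The eight DMF equations attain the optimal order for every $N$. For fixed $N\ge3$, the next order in $\beta$ takes 22 equations.

(ii) Under (H1)–(H3), permutation symmetry accounts for all possible savings. The size needed for a chain at the accuracy of DMF theory is quadratic in its length.

(iii) For symmetric couplings and uniform input, the size needed at that accuracy is given by Eq. (17). It can be small without any permutation symmetry.

The weights (5) play the part that Hankel singular values play in linear model reduction [20]. The lower bounds use only $\mu_1$, so they also apply to any theory that predicts variances and synchrony along with the mean.

The results have limitations. They are asymptotic, and we have not evaluated the constants, which depend on $r$, $T$ and the model parameters. They therefore do not say how large the errors are for the numerical values used in Ref. [3]. Reduced models with delays or with their own noises lie outside Eq. (3). Trains are also essential: for a single pulse, two variables storing $\int I\,dt$ and $\int tI\,dt$ determine the past input, and an unrestricted read-out is then exact.

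## APPENDIX A: DERIVATION OF LEMMA 1

The derivative $F'$ is bounded above, and $G$ is bounded and Lipschitz. Hence Eq. (1) has a global solution with finite moments, and the components of the noise-free solution $z^0(t)$ are uniformly bounded. Put $\Delta_i=(x_i-x_i^0,\,y_i-y_i^0)$. The Itô formula and Young's inequality give, for integers $s\ge1$,

$$
\frac d{dt}\langle|\Delta_i|^{2s}\rangle\le{\rm const}\,\Big(\max_l\langle|\Delta_l|^{2s}\rangle+\beta^{2s}\Big). \tag{A1}
$$

By the Gronwall and Hölder inequalities, all centered moments and cumulants of order $j\ge2$ are $O(\beta^j)$.

Applying the Itô formula to polynomials shows that the true generating series satisfies

$$
\partial_tC=\pi\cdot\frac{\langle f(z)\exp(\pi\cdot z)\rangle}{\langle \exp(\pi\cdot z)\rangle}+\frac\epsilon2|p|^2. \tag{A2}
$$

Expand $F$ and $G$ about the true means up to order $S\ge2$. The weighted average of $(x_i-\bar x_i)^s$ is the Bell polynomial in Eq. (8). All derivatives of $F$ and $G$ of order at least three are bounded, so the remainder contributes $O(\beta^{S+1})$ to each coefficient.

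Apart from this remainder, the equation for a cumulant of order $j\ge2$ contains three kinds of terms:

1. The noise term, which is $O(\epsilon)$ and occurs only for $j=2$.
2. Terms linear in the cumulants of order $j$, coming from the linear part of the drift.
3. For $2\le s\le S$, products of at most $s$ cumulants, whose orders $j_\iota\ge2$ add up to $s+j-1$.

A monomial of degree $j$ involves at most $j$ neurons, and the only further sum over neurons is weighted by $W_{il}$. The absolute coefficients in each equation thus have a bounded sum, uniformly in $N$.

Suppose that the cumulants of every order $j\ge2$ are $O(\beta^{\min(2j-2,\,j+\nu)})$. This holds for $\nu=0$. Consider a product of the third kind. If the minimum equals $2j_\iota-2$ for all its factors, its exponent is at least $2(s+j-1)-2s=2j-2$. Otherwise its exponent is at least $\sum j_\iota+\nu\ge j+\nu+1$. Taking $S=2j$ and applying Gronwall's inequality in the maximum norm replaces $\nu$ by $\nu+1$. Induction gives the bound $O(\epsilon^{j-1})$.

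Finally take $S=2n$. Every term containing a cumulant of order greater than $n$ is $O(\epsilon^n)$. The true series, truncated at degree $n$, therefore solves Eq. (7) with residual $O(\epsilon^n)$. The right-hand side of Eq. (7) is Lipschitz on bounded sets in the maximum norm of the coefficients, uniformly in $N$. Gronwall's inequality completes the proof. ∎

## APPENDIX B: REDUCTION OF CONDITIONS (R) AND (O) TO BRACKETS

For smooth functions of $(z,\pi)$ that vanish at $\pi=0$, define

$$
\{H,H'\}=\nabla_\pi H\cdot\nabla_zH'-\nabla_zH\cdot\nabla_\pi H'. \tag{B1}
$$

Throughout, "closed" refers to locally uniform convergence of all derivatives. Let $\mathfrak g$ be the closure of the ideal generated by $H_1$ in the Lie algebra generated by $H_0$ and $H_1$. The bracket is continuous, so $\mathfrak g$ is a Lie algebra and $\{H_0,\mathfrak g\}\subset\mathfrak g$.

The map $H\mapsto V_H=\nabla_\pi H(z,0)\cdot\nabla_z$ takes brackets to commutators, and $V_{H_0}+IV_{H_1}=f\cdot\nabla_z$. Let $\mathcal O$ be the smallest closed space of functions of $z$ that contains $X$ and is invariant under $V_{H_0}$ and $V_{H_1}$. It is then invariant under $V_H$ for every $H\in\mathfrak g$.

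Let $\mathcal S$ be a space of dimension $D$, spanned by homogeneous polynomials of degrees between 1 and $n$, and preserved by Eq. (9). We show that (R) and (O) follow from

$$
R(\pi)\in\mathfrak g\quad\text{and}\quad R(z)\in\mathcal O\qquad\text{for every }R\in\mathcal S. \tag{B2}
$$

**(1) Reachability.** Define a vector field on polynomials by $\hat H(K)=\lfloor H(\nabla K,\pi)\rfloor_n$. Its derivative in the direction $R$ is $\lfloor\nabla_zH\cdot\nabla R\rfloor_n$. Terms of $R$ of degree greater than $n$ do not affect this expression, because $\nabla_zH$ vanishes at $\pi=0$. In the commutator of two such fields, the terms containing the symmetric Hessian of $K$ cancel. This leaves

$$
[\hat H,\hat H']=\widehat{\{H,H'\}}. \tag{B3}
$$

Include time as a coordinate, and consider the fields $Z_0=(1,\hat H_0)$ and $Z_A=(1,\hat H_0+A\hat H_1)$ on $\mathbb R\times\mathcal S$. The values of their Lie algebra at a point form a finite-dimensional, hence closed, subspace. By Eq. (B3) and continuity, it contains $(0,\hat H(K))$ for all $H\in\mathfrak g$. For $H=R(\pi)$ we have $\hat H(K)=R$. By Eq. (B2), the Lie algebra thus has full rank $D+1$ everywhere.

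We now use Krener's argument [14]. Suppose that the small positive durations of $j\le D$ consecutive constant pieces parametrize a $j$-dimensional submanifold of $\mathbb R\times\mathcal S$. The fields $Z_0$ and $Z_A$ cannot both be tangent to it everywhere, since their brackets would then be tangent too. Appending a short piece near a point of non-tangency raises the dimension by one.

Starting from $j=0$, we obtain a local diffeomorphism from $D+1$ small durations to $(t,K)$. Continuing with $I=0$ until $T/2$ maps $(t,K)$ to $K(T/2)$ with rank $D$. This proves (R).

**(2) Observability.** At $\epsilon=0$, Eq. (7) has the solution $C=z^0(t)\cdot\pi$ for every noise-free trajectory $z^0$. The part of $B_s$ that is linear in its arguments is the last argument. The linearization of Eq. (7) about this solution is therefore

$$
\partial_tR=\pi\cdot\big(f(z^0+\nabla_\pi)-f(z^0)\big)R, \tag{B4}
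$$

where the Taylor series of $f$ terminates when it acts on the polynomial $R$.

Put $L_t\varphi=R(t,\nabla_z)\varphi|_{z=z^0(t)}$. For smooth $g$, the Leibniz rule gives

$$
L_t\big(g\exp(\pi\cdot z)\big)=\exp(\pi\cdot z^0)\,g(z^0+\nabla_\pi)R .
$$

Hence Eq. (B4) implies $(d/dt)L_t\varphi=L_t(f\cdot\nabla\varphi)$ for $\varphi=\exp(\pi\cdot z)$. Differentiation in $\pi$ extends this identity to polynomials. Only finitely many derivatives occur in it, so it holds for all smooth $\varphi$.

For a test train $J$, let $\varphi_t(z)$ be the final noise-free value of $X$ when the state at time $t$ is $z$. Since $\partial_t\varphi_t+f\cdot\nabla\varphi_t=0$, the number $L_t\varphi_t$ is constant. Write $\varphi_J=\varphi_0$. The derivative of the final output, at the starting point $C=z_*\cdot\pi$ and in the direction $R$, is then

$$
R(\nabla_z)\varphi_J(z_*). \tag{B5}
$$

Suppose that this vanishes for some nonzero $R\in\mathcal S$ and all $J$ of length at most $T/2$. Differentiate with respect to the durations of the pieces of $J$, at zero. The functional $R(\nabla_z)|_{z_*}$ then annihilates all iterated derivatives of $X$ along $V_{H_0}$ and $V_{H_1}$, and hence all of $\mathcal O$.

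Let $R_0$ be the nonzero homogeneous part of $R$ of lowest degree. By Eq. (B2), $R_0(z)\in\mathcal O$. But $R(\nabla)R_0=R_0(\nabla)R_0$ is a positive constant, a contradiction. The functionals (B5) therefore span the dual of $\mathcal S$, for every $z_*$. Choosing a basis among them proves (O).

## APPENDIX C: CALCULATION OF THE LIE ALGEBRA

We prove Eq. (B2) for $\mathcal S_n$ under (H1)–(H3). Steps (1)–(3) use only (H1).

Write $[h]_m=\sum_{i\in m}h(x_i,y_i,p_i,q_i)$. Let $\mathcal P$ be the space of polynomials in the four variables of one neuron, and $\mathcal P_+$ the subspace vanishing at $p=q=0$.

**(1) Constant directions.** Let $\mathcal U=\{v\in\mathbb R^N:v\cdot p\in\mathfrak g\}$. It contains $\chi$. For $v\in\mathcal U$, taking the bracket with $v\cdot p$ acts as $\partial_v=v\cdot\nabla_x$. Since $F$ is cubic, $\partial_v^jH_c=\partial_v^jH_0\in\mathfrak g$ for $j\ge4$.

Let $\nu$ be a continuous linear functional, that is, a compactly supported distribution, which annihilates $\mathfrak g$. Consider $t\mapsto\nu(H_c(x+tv,p))$. This function is real analytic, because $G$ is holomorphic in a strip. It is bounded, because $G$ and each of its derivatives are bounded on $\mathbb R$. Its derivatives of order at least four vanish at zero. It is thus a bounded polynomial, and so a constant. The Hahn–Banach theorem gives

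$$
H_c(x+tv,p)-H_c(x,p)\in\mathfrak g\qquad(t\in\mathbb R). \tag{C1}
$$

Differentiating three times shows that $\partial_v^3H_c\in\mathfrak g$. Hence $\partial_v^3(H_0-H_c)=-6k\sum_iv_i^3p_i\in\mathfrak g$. Thus $\mathcal U$ is closed under cubing and, by polarization, under entrywise triple products. Subtracting the limits $t\to\pm\infty$ of Eq. (C1) also gives $W\,{\rm sgn}(v)\in\mathcal U$.

Write $v=\sum_{\tau>0}\tau v^\tau$, where $v_i^\tau={\rm sgn}(v_i)$ if $|v_i|=\tau$ and $v_i^\tau=0$ otherwise. Each $v^\tau$ is an odd polynomial in $v$, so it lies in $\mathcal U$. It equals its own sign, so $Wv^\tau\in\mathcal U$. Therefore $Wv\in\mathcal U$, and $\mathcal U\supset\mathcal V$. By (H1), $[p]_m\in\mathfrak g$ for all $m$.

**(2) Synaptic terms.** Put

$$
U_m(\phi)=\sum_{l\in m}\phi(x_l)\sum_ip_iW_{il}. \tag{C2}
$$

Take for $v$ the indicator of $m$, and differentiate Eq. (C1) in $t$. This gives $U_m(\phi)\in\mathfrak g$ for every translate $\phi$ of $G'$.

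These translates span a dense subspace of $C^\infty(\mathbb R)$. Indeed, suppose that a compactly supported distribution annihilates them. Its Fourier transform vanishes near zero, because $\int G'=1$. Being entire, it vanishes identically.

Thus $U_m(\phi)\in\mathfrak g$ for all smooth $\phi$. In particular $H_c\in\mathfrak g$, so $\mathfrak g$ is invariant under brackets with $H_0-H_c=\sum_m[h_0]_m$.

**(3) Single sums.** The space $\mathfrak h=\{h\in\mathcal P_+:[h]_m\in\mathfrak g\}$ is a Lie algebra. It contains $p$ and is invariant under brackets with $h_0$. It therefore contains $\partial_x^2h_0=pF''(x)$, and hence $px$.

The operator $\{px,\cdot\}=x\partial_x-p\partial_p$ is diagonal on monomials. The components of $h_0$ with eigenvalues $2,1,-1,-2$ are

$$
-kpx^3,\qquad k(1+a)px^2+bqx,\qquad -cpy,\qquad p^2/2 .
$$

Polynomials in this operator without constant term isolate each of them. Since $\{p,px^3\}=3px^2$, we find that $px^3,\ px^2,\ qx,\ py,\ p^2\in\mathfrak h$. The other monomials are obtained in turn:

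- The relation $\{px^2,px^j\}=(j-2)px^{j+1}$ gives all $px^j$.
- The operators $\{p^2,\cdot\}=2p\partial_x$ and $\{py,\cdot\}=y\partial_x-p\partial_q$ then give all monomials in $x,y,p$ that are divisible by $p$.
- We have $\{p^2,qx\}=2pq$ and $\{pq,qx\}=q^2$. The operator $\{q^2,\cdot\}=2q\partial_y$ then gives all monomials divisible by $p$.
- For $g=g(x,y,q)$, the relation $\{qx,pg\}=px\,\partial_yg-qg$ gives the remaining ones.

Consequently

$$
[h]_m\in\mathfrak g\qquad\text{for all }h\in\mathcal P_+\text{ and all }m. \tag{C3}
$$

**(4) Products of two sums.** Write $m\Rightarrow m'$ if $[h]_m[h']_{m'}\in\mathfrak g$ for all $h\in\mathcal P$ and $h'\in\mathcal P_+$. We claim that $w_{m'm}\ne0$ implies $m\Rightarrow m'$.

For polynomial $\phi$, assumption (H2), step (2) and Eq. (C3) give

$$
[\phi(x)]_m\sum_{m'}w_{m'm}[p]_{m'}\in\mathfrak g .
$$

A bracket with $[px]_{m'}$ isolates each term with $m'\ne m$. Subtracting these isolates the term with $m'=m$. So $[\phi]_m[p]_{m'}\in\mathfrak g$ whenever $w_{m'm}\ne0$.

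For $g=g(y,p,q)\in\mathcal P_+$, a bracket with $[g]_m$ gives $[\phi'\partial_pg]_m[p]_{m'}$. The polynomials $\phi'\partial_pg$ span $\mathcal P$, so $[h]_m[p]_{m'}\in\mathfrak g$ for all $h\in\mathcal P$. Next, for any $g\in\mathcal P_+$,

$$
\{[h]_m[p]_{m'},[g]_{m'}\}=[h]_m[\partial_xg]_{m'}+\delta_{mm'}[\{h,g\}]_m[p]_{m'}. \tag{C4}
$$

The last term is already in $\mathfrak g$, and $\partial_x$ maps $\mathcal P_+$ onto itself. This proves the claim.

For distinct $m,m',m''$ we also have

$$
\{[h]_m[p]_{m'},[x]_{m'}[h']_{m''}\}=N_{m'}[h]_m[h']_{m''}.
$$

The relation $\Rightarrow$ thus propagates along simple paths. By (H3),

$$
m_-\Rightarrow m\quad\text{and}\quad m\Rightarrow m_+\qquad\text{for all }m. \tag{C5}
$$

**(5) Longer products.** Fix a sub-cluster $m_0$, and put $\partial=\sum_{i\in m_0}\partial/\partial x_i$. Let $\mathcal M$ be a closed space of smooth functions of $(x,y)$ that is stable under $(P,Q)\mapsto P\partial Q-Q\partial P$. Suppose that it contains $[g]_m$ for all $m$ and all polynomials $g(x,y)$ with $g(0,0)=0$. We claim that it contains all products of such sums.

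We use induction on the number of factors. It is equivalent to treat factors of the form

$$
\Phi_\iota=[\exp(\tau_\iota x+\tau_\iota'y)-1]_{m_\iota},
$$

by Taylor expansion in one direction and differentiation in the parameters in the other. We have $\partial\Phi_\iota=\tilde\tau_\iota(\Phi_\iota+N_{m_0})$, where $\tilde\tau_\iota=\tau_\iota$ if $m_\iota=m_0$ and $\tilde\tau_\iota=0$ otherwise.

Assume the claim for $j$ factors. For $P=\Phi_1\cdots\Phi_j$ and $Q=\Phi_{j+1}$,

$$
P\partial Q-Q\partial P=\Big(\tilde\tau_{j+1}-\sum_{\iota\le j}\tilde\tau_\iota\Big)PQ+(\text{a combination of products of }j\text{ factors}). \tag{C6}
$$

If some factor belongs to $m_0$, the coefficient is nonzero for a dense set of parameters. Then $PQ\in\mathcal M$ for all parameters, by continuity. If no factor belongs to $m_0$, the case just treated gives $P'=P[x]_{m_0}\in\mathcal M$, and $Q\partial P'-P'\partial Q=N_{m_0}PQ$. The claim follows.

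We apply it twice. First take $\mathcal M=\{P(z):P[p]_{m_+}\in\mathfrak g\}$ and $m_0=m_+$. The hypotheses follow from Eq. (C5) and

$$
\{P[p]_{m_+},Q[p]_{m_+}\}=(P\partial Q-Q\partial P)[p]_{m_+}.
$$

Thus $H=R(z)[p]_{m_+}\in\mathfrak g$ for every $R\in\mathcal S_n$, and $V_HX=(N_{m_+}/N)R(z)$ lies in $\mathcal O$.

Next take $\mathcal M=\{P(\pi):P[x]_{m_-}\in\mathfrak g\}$ and $m_0=m_-$, with $(p,q)$ in place of $(x,y)$. The same bracket identity holds with the opposite sign, and Eq. (C5) supplies the single sums. Thus $R(\pi)[x]_{m_-}\in\mathfrak g$ for every $R\in\mathcal S_n$. A bracket with $[p]_{m_-}$ gives $R(\pi)\in\mathfrak g$. This proves Eq. (B2). ∎

## APPENDIX D: THE LIMIT OF LARGE $N$

Put $\eta=1/N$ and write $W_{il}=w\eta+\sigma\delta_{il}$, so that the ensemble (2) has $\sigma=-w\eta$. Let $N\ge n$, and let $\bar P_\lambda=\eta^{\ell(\lambda)}P_\lambda$, a product of averages over neurons. We shall compare the ensemble with an *auxiliary network* of $n$ neurons with $\sigma=0$. Appendixes B and C apply to that network.

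**(1) Condition (S).** For $C=\sum u_\lambda P_\lambda$, the derivatives in Eqs. (7) and (8) are polynomials in $p_i,q_i$ and the sums in Eq. (11). Their coefficients do not depend on $N$. A sum over $i$ with the prefactor $p_i$ or $q_i$ produces no explicit factor of $N$. The sum over $l$ produces at most one, which the factor $\eta$ cancels. The DEs for $u$ are therefore polynomial in $\epsilon$ and $\eta$.

In scaled variables we have

$$
K=N\sum_\lambda v_\lambda\bar P_\lambda. \tag{D1}
$$

The first derivatives of $K$ with respect to $p_i,q_i$ are polynomials in $p_i,q_i$ and the averages, with coefficients independent of $N$. Higher derivatives have coefficients polynomial in $\eta$. After the equation for $K$ is divided by $N$, every sum over neurons is an average. The DEs for $v$ are thus polynomial in $\epsilon$, $\eta$ and $\sigma$.

At $\epsilon=0$ only first derivatives remain, and $N$ enters only through $\sigma$. At $\epsilon=\eta=0$, the DEs for $v$ are therefore exactly Eq. (9) for the auxiliary network, in its coordinates (D1). Their solutions are bounded, which completes (S).

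**(2) Condition (R).** By this identification, (R) is the same as the reachability condition of the auxiliary network, which has been proved. The point $u_*$ represents a state $z_*$ in which all neurons have the same coordinates. These coordinates do not depend on $N$.

**(3) Condition (O).** Expand the noise-free test output as

$$
\varphi_J(z_*+\Delta)=\varphi_J(z_*)+\sum_{|\lambda|\le n}\varphi_{J,\lambda}\bar P_\lambda(\Delta)+O(|\Delta|^{n+1}). \tag{D2}
$$

The coefficients depend on $N$ only through $\sigma$, and they do so continuously. To see this, write the state of neuron $i$ as a formal series in its own initial deviation and in the averages of monomials of the initial deviations. Substitution in the noise-free Eq. (1) gives triangular DEs for the coefficients, in which $N$ occurs only through $\sigma$. Averaging over $i$ gives Eq. (D2).

By Appendix B for the auxiliary network, we can choose $D_n$ test trains for which the matrix $(\varphi_{J,\lambda})$ is invertible at $\sigma=0$. By Eq. (B5), the Jacobian for the ensemble at $\epsilon=0$ is

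$$
\frac{\partial Y_J}{\partial u_\lambda}(u_*)=\sum_{\lambda'}\Gamma_{\lambda\lambda'}\,\varphi_{J,\lambda'},\qquad 
\Gamma_{\lambda\lambda'}=P_\lambda(\nabla)\bar P_{\lambda'}(0). \tag{D3}
$$

By the Leibniz rule, $\Gamma_{\lambda\lambda'}$ is a sum over one-to-one pairings of derivatives with variables of the same type. A pairing defines a bipartite graph on the parts of $\lambda$ and $\lambda'$, without isolated vertices. The neuron index must be constant on each component. If there are $j$ components, the pairing contributes $N^{j-\ell(\lambda')}$, where $j\le\min\{\ell(\lambda),\ell(\lambda')\}$.

Hence $\Gamma$ has a limit as $N\to\infty$. A limiting entry is zero when $\ell(\lambda)<\ell(\lambda')$. When $\ell(\lambda)=\ell(\lambda')$, it is nonzero precisely for $\lambda=\lambda'$. The limit is thus triangular with a positive diagonal.

At $\delta=0$, the solution starting from $u_*$ is a noise-free synchronous trajectory, so $Y$ is defined near $u_*$. By (S), its Jacobian is the limit of Eq. (D3), which is a product of two invertible matrices. This proves (O). ∎

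## APPENDIX E: DERIVATION OF THEOREM 3

Let $\mathcal S$ consist of the polynomials $\bar z\cdot\pi+\frac12\pi^{t}\Sigma\pi$, where $\bar z\in\mathcal V\oplus\mathcal V$ and $\Sigma$ is symmetric with its four $N\times N$ blocks in $\mathcal A$. The algebra $\mathcal A$ is closed under transposition, so $\dim\mathcal S=D_W$.

Let $Q$ be the orthogonal projector onto $\mathcal V\oplus\mathcal V$. Our reference system is

$$
\dot{\bar z}=f(\bar z)+\tfrac12Q\big(f''(\bar z):\Sigma\big),\qquad
\dot\Sigma=f'(\bar z)\Sigma+\Sigma f'(\bar z)^{t}+\epsilon\begin{pmatrix}1&0\\0&0\end{pmatrix}, \tag{E1}
$$

with output $X(\bar z)$. The colon denotes contraction with the two derivative indices.

The drift $f$ preserves $\mathcal V\oplus\mathcal V$, and on that space the blocks of $f'$ lie in $\mathcal A$. Thus Eq. (E1) preserves $\mathcal S$. Moreover $Q$ commutes with $f'(\bar z)$, because the generators of $\mathcal A$ are symmetric and preserve $\mathcal V$.

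**(1) Accuracy.** By Appendix A, the true mean and covariance satisfy Eq. (E1) with $Q$ omitted, up to $O(\epsilon^2)$. Hence $\langle z\rangle=z^0+O(\epsilon)$ and $(1-Q)\langle z\rangle=O(\epsilon)$. Expand $f$ about $Q\langle z\rangle$. The linear term is removed by $Q$, so

$$
Qf(\langle z\rangle)=f(Q\langle z\rangle)+O(\epsilon^2).
$$

The projected mean and the true covariance therefore solve Eq. (E1) with residual $O(\epsilon^2)$. Since $X(Qz)=X(z)$, Gronwall's inequality shows that the output has error $O(\epsilon^2)$. This proves the assertion for $r\ge D_W$.

**(2) Reduction to Eq. (B2).** Give $\bar z$ the weight 1 and $\Sigma$ the weight $\epsilon$. Condition (S) holds, and the scaled limit is Eq. (9) with $n=2$, restricted to $\mathcal S$.

At $\epsilon=0$ and $\Sigma=0$, solutions of the linearized Eq. (E1) are obtained from those of Eq. (B4) by applying $Q$ to the mean. This does not change the output, so Eq. (B5) remains valid. It is thus enough to verify Eq. (B2).

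**(3) Verification.** Steps (1)–(3) of Appendix C show that $\mathfrak g$ contains

$$
[p]_m,\quad [q]_m,\quad p^tq,\quad p^ty,\quad q^tx,\quad p^t\Pi_mx,\quad p^tWx .
$$

The identities

$$
\{p^tBq,\,p^tB'x\}=p^tB'Bq,\qquad \{p^tBq,\,p^ty\}=p^tBp,\qquad\{p^tBq,\,q^tx\}=q^tBq \tag{E2}
$$

then give all three kinds of quadratic form for every $B\in\mathcal A$. Hence $R(\pi)\in\mathfrak g$ for all $R\in\mathcal S$.

Applying the fields $V_H$ with $H=[p\,g(x,y)]_m$ to $X$ shows that $[x]_m$, $[y]_m$ and $y^tx$ lie in $\mathcal O$. The fields $(\Pi_mx)\cdot\nabla_x$ and $(Wx)\cdot\nabla_x$ then produce $y^tBx$ for every $B\in\mathcal A$. Finally, $x\cdot\nabla_y$ and $y\cdot\nabla_x$ produce $x^tBx$ and $y^tBy$. Hence $R(z)\in\mathcal O$ for all $R\in\mathcal S$.

Lemma 2 with $n=2$ now gives the assertions for $r<D_W$. ∎

## REFERENCES

[1] J. Baladron, D. Fasoli, O. Faugeras, and J. Touboul, J. Math. Neurosci. **2**, 10 (2012); M. Bossy, O. Faugeras, and D. Talay, arXiv:1412.7728.

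[2] R. Rodriguez and H. C. Tuckwell, Phys. Rev. E **54**, 5585 (1996).

[3] H. Hasegawa, Phys. Rev. E **67**, 041903 (2003); cond-mat/0206135.

[4] H. Hasegawa, cond-mat/0302502; cond-mat/0311183; cond-mat/0601358.

[5] M. A. Buice, J. D. Cowan, and C. C. Chow, Neural Comput. **22**, 377 (2010).

[6] N. Zagli, G. A. Pavliotis, V. Lucarini, and A. Alecio, arXiv:2207.07904.

[7] V. Painchaud, P. Desrosiers, and N. Doyon, arXiv:2212.09705.

[8] C. Kuehn, arXiv:1505.02190.

[9] R. Kubo, K. Matsuo, and K. Kitahara, J. Stat. Phys. **9**, 51 (1973).

[10] M. Duerinckx, Commun. Math. Phys. **382**, 613 (2021).

[11] R. Grima, J. Chem. Phys. **136**, 154105 (2012).

[12] H. J. Sussmann, Math. Systems Theory **10**, 263 (1977); R. Hermann and A. J. Krener, IEEE Trans. Autom. Control **22**, 728 (1977).

[13] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, Systems Control Lett. **3**, 331 (1983).

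[14] H. J. Sussmann and V. Jurdjevic, J. Differential Equations **12**, 95 (1972); A. J. Krener, SIAM J. Control **12**, 43 (1974).

[15] R. A. DeVore, R. Howard, and C. Micchelli, Manuscripta Math. **63**, 469 (1989).

[16] C. Cuchiero, M. Larsson, and J. Teichmann, SIAM J. Math. Data Sci. **2**, 901 (2020).

[17] G. Cybenko, Math. Control Signals Systems **2**, 303 (1989).

[18] E. M. Wright, Quart. J. Math. **2**, 177 (1931).

[19] Y. Zhang and A. E. Motter, SIAM Rev. **62**, 817 (2020).

[20] K. Glover, Int. J. Control **39**, 1115 (1984).
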